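\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Minimax Linear Probability Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online multi-class classification with the Brier loss, a learner tries to forecast nearly as well as the best linear function of the signals. The known regret bounds are multiples of $\ln(T\rho)$, where $T$ is the number of steps and $\rho$ measures the size of the signals and of the competing function. We show that $\ln T$ and $\ln\rho$ have different optimal coefficients, and we determine both. For $d$ classes, $n$-dimensional signals and $T\ge\ln^2\rho$, the minimax regret is $\frac{n(d-1)}{d}\ln T+\kappa\ln\rho$ up to lower-order terms. The constant $\kappa$ is given by a finite-dimensional variational formula and equals $\frac{(d-1)(n-d+1)}{d}$ when $n\ge d^2-d-1$. It is smaller than the coefficient in the Vovk--Azoury--Warmuth bound for all $n$ and $d$, including ordinary scalar regression.
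\end{abstract}

\section{Introduction}
An online learner receives signals one at a time, predicts an outcome for each, and is compared with a class of experts without any statistical assumptions (see \citealp{CBL}). We study the case where the outcomes are distributions on $d$ classes, the loss is the Brier loss, and the experts are linear functions of a signal from $[-X,X]^n$. By regret we mean the excess of the learner's loss over the loss of an expert $\alpha$ plus the penalty $a|\alpha|^2$. Apart from $n$ and $d$, the problem has two parameters: the number of steps $T$ and the scale $\rho=X^2/a$. Competing with experts of norm $B$ at a constant penalty corresponds to $\rho=X^2B^2$.

\citet{ZK} give two algorithms for this game. In our normalisation their Theorems 2 and 3 bound the regret by
\[
\frac{nd}{4}\ln(1+dT\rho)\qquad\text{and}\qquad\frac{n(d-1)}{2}\ln(1+2T\rho).
\]
The factor of order $d$ can be removed by applying the forecaster of \citet{Vovk01} and \citet{AW} (VAW) to the whole outcome vector; vector-valued versions of it are used, for example, by \citet{FS} and \citet{BRG}. The standard analysis gives
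\begin{equation}\label{eq:vaw}
\frac{n(d-1)}{d}\ln(1+dT\rho).
\end{equation}
We regard \eqref{eq:vaw} as known, and it is the best bound for general $n$ that we are aware of. For scalar outcomes, \citet{GGHS} asked whether the scale can be eliminated. \citet{CQRZ} proved that for $n=1$ the regret is $O(\ln T)$ uniformly in the scale, while for $n\ge2$ no uniform bound sublinear in $T$ exists.

We find the exact price of the scale. For all $n\ge1$ and $d\ge2$, and uniformly in $\rho\ge1$ and $T\ge\ln^2\rho$, the minimax regret is
\begin{equation}\label{eq:main}
\frac{n(d-1)}{d}\ln T+\kappa\ln\rho+O(\EE),
\end{equation}
where
\[
\EE=\ln\ln(16T\rho)+\sqrt{\ln\rho\cdot\ln\ln(16T\rho)}.
\]
The constant $\kappa=\kappa(n,d)$ is given in Definition~\ref{def:kappa}. It never exceeds $(n-1)(d-1)/d$, so the leading term of \eqref{eq:vaw} is improved whenever $\rho$ grows like a positive power of $T$. If $n\ge d^2-d-1$, then $\kappa=(d-1)(n-d+1)/d$ and the remainder is doubly logarithmic. For three classes and $n=10$, as in the experiments of \citet{ZK}, the coefficients of $(\ln T,\ln\rho)$ are $(15/2,15/2)$ in their better bound, $(20/3,20/3)$ in \eqref{eq:vaw}, and $(20/3,16/3)$ in \eqref{eq:main}.

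The saving comes from a conflict of dimensions. An expert with $k$ large singular values can have small loss only if the signals nearly lie in a subspace of dimension $n-k$. At the same time it is large in only $k$ directions of the outcome space, and these carry variance at most $k/(k+1)$. The learner knows neither subspace. To avoid paying for them twice, our algorithm uses its own forecast as an additional regression feature and chooses that forecast by the defensive forecasting method of \citet{VTS}.

Section~\ref{sec:frame} sets up the game and the constant $\kappa$. Section~\ref{sec:alg} constructs the algorithm, Section~\ref{sec:upper} bounds its loss, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:disc} contains further comparisons and open questions.

\section{Framework}\label{sec:frame}
Let $\Omega\subset\R^d$ be the probability simplex, $u=(1/d,\dots,1/d)'$ its centre, and $H=\{z\in\R^d:\sum_iz_i=0\}$. Put
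\[
m=d-1,\qquad v=\frac{d-1}{d},\qquad \ell(h)=-\ln(1-h).
\]
We have $\ell(h)\ge h+h^2/2$ on $[0,1)$ and $\ell(h)\le h+h^2$ on $[0,1/2]$. Coordinate vectors are denoted by $e_i$, and the Euclidean, operator and Frobenius norms by $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. \emph{Constants in $O(\cdot)$ depend only on $n$ and $d$.}

At step $t$ the learner sees a signal $x_t\in\R^n$, announces a prediction $\gamma_t\in u+H$, and then sees an outcome $y_t\in\Omega$. Its cumulative loss is $L_T=\sum_{t\le T}|y_t-\gamma_t|^2$. The experts are those of \citet{ZK}. For $\alpha=(\alpha_1',\dots,\alpha_m')'\in\R^{nm}$, let $\Theta$ be the matrix with rows $\alpha_1',\dots,\alpha_m',-\sum_i\alpha_i'$. The expert predicts $u+\Theta x_t$, and its loss is denoted by $L_T(\alpha)$ or $L_T(\Theta)$. Thus $\Theta$ ranges over all linear maps $\R^n\to H$, and
\[
|\alpha|^2\le\|\Theta\|_F^2\le d|\alpha|^2 .
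\]
The minimax regret is
\[
\RR(T,\rho)=\inf_{\text{learner}}\ \sup_{\|x_t\|_\infty\le X,\ y_t\in\Omega}\ \sup_\alpha\ \bigl(L_T-L_T(\alpha)-a|\alpha|^2\bigr).
\]
By rescaling, it depends on $X$ and $a$ only through $\rho=X^2/a$.

For $p\in\Omega$ let $\Sigma(p)=\operatorname{diag}(p)-pp'$ be the covariance of a random vertex with mean $p$. Note that $\tr\Sigma(p)=v-|p-u|^2$. For a subspace $V\subseteq H$ let $P_V$ be the orthogonal projection onto $V$, let $P_V^\perp=I-P_V$, and put $\Var_V(p)=\tr(P_V\Sigma(p))$.

\begin{definition}\label{def:kappa}
Set
\[
\tau(V)=\max_{p\in\Omega}\Var_V(p),\qquad
\tau^\circ(V)=\sup_{0<h<1}\ \max_{p\in\Omega}\frac{h\Var_V(p)-|P_V^\perp(p-u)|^2}{\ell(h)},
\]
\[
\kappa=\sup_{V\subseteq H,\ \dim V\le n-1}\bigl(\tau^\circ(V)+(n-1-\dim V)\,\tau(V)\bigr).
\]
\end{definition}

\begin{proposition}\label{prop:kappa}
If $\dim V=k$, then $k/d\le\tau^\circ(V)\le\tau(V)\le k/(k+1)$. With $\bar\kappa=\max_{0\le k<\min(n,d)}\frac{k(n-k)}{k+1}$ we have
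\[
\bar\kappa-1\le\kappa\le\bar\kappa\le\min\bigl\{v(n-1),\,(\sqrt{n+1}-1)^2\bigr\}.
\]
If $n\ge d^2-d-1$, then $\kappa=\bar\kappa=v(n-d+1)$.
\end{proposition}
\begin{proof}
Taking $p=u$ and $h\to0$ gives $\tau^\circ\ge k/d$, and $\ell(h)\ge h$ gives $\tau^\circ\le\tau$. By the theorem of \citet{Jung}, a set of diameter $D$ in $\R^k$ lies in a ball of squared radius $D^2k/(2k+2)$. The points $P_Ve_i$ form a set of diameter at most $\sqrt2$, so $\Var_V(p)=\min_c\sum_ip_i|P_Ve_i-c|^2\le k/(k+1)$. Hence $\kappa\le\bar\kappa$. Equality $\Var_V(p)=k/(k+1)$ holds when $V$ is parallel to a $k$-dimensional face of $\Omega$ and $p$ is the centre of that face. Hence $\kappa\ge\bar\kappa-1$.

The bound $\bar\kappa\le v(n-1)$ is immediate. With $j=k+1$ we have $k(n-k)/(k+1)=n+2-j-(n+1)/j\le(\sqrt{n+1}-1)^2$. This expression does not decrease on passing from $j-1$ to $j$ if $j(j-1)\le n+1$. Suppose that $n\ge d^2-d-1$. Apart from the trivial case $(n,d)=(1,2)$ we then have $n\ge d$, and the maximum is attained at $k=m$. Finally, $\tau^\circ(H)=\tau(H)=v$.
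\end{proof}

\section{Derivation of the algorithm}\label{sec:alg}
\subsection{Ridge regression}
Both our upper and our lower bounds use the following standard identities (cf.\ \citealp{AW}). We state them for vector outputs.

\begin{lemma}\label{lem:ridge}
Given vectors $\psi_t,z_t$, a number $b>0$ and a matrix $W_0$, let $W_t$ minimise
$F_t(W)=b\|W-W_0\|_F^2+\sum_{r\le t}|z_r-W\psi_r|^2$.
Put $A_t=bI+\sum_{r\le t}\psi_r\psi_r'$ and define the \emph{leverage} $h_t=\psi_t'A_t^{-1}\psi_t\in[0,1)$. Then
\begin{gather*}
F_t(W)=\sum_{r\le t}(1-h_r)|z_r-W_{r-1}\psi_r|^2+\|(W-W_t)A_t^{1/2}\|_F^2,\\
W_t=W_{t-1}+(z_t-W_{t-1}\psi_t)\psi_t'A_t^{-1},\qquad
\sum_{r\le t}\ell(h_r)=\ln\det(A_t/b).
\end{gather*}
\end{lemma}
\begin{proof}
With $E=W-W_{t-1}$ and $g=z_t-W_{t-1}\psi_t$, completing the square gives
\[
\|EA_{t-1}^{1/2}\|_F^2+|g-E\psi_t|^2=(1-h_t)|g|^2+\|(E-g\psi_t'A_t^{-1})A_t^{1/2}\|_F^2 .
\]
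Also $\det A_{t-1}=(1-h_t)\det A_t$. The claims follow by induction.
\end{proof}

From now on $z_t=y_t-u$. We recall how \eqref{eq:vaw} follows. Take $\psi_t=x_t$, $b=a/d$, $W_0=0$, write $\hat z_t=W_{t-1}x_t$, and predict $u+(1-h_t)\hat z_t$. The loss at step $t$ equals
\[
(1-h_t)|z_t-\hat z_t|^2+h_t|z_t|^2-h_t(1-h_t)|\hat z_t|^2 .
\]
Since $|z_t|^2\le v$, Lemma~\ref{lem:ridge} and Hadamard's inequality give \eqref{eq:vaw}. Projecting the prediction onto $\Omega$ does not increase the loss.

\subsection{Defensive ridge regression}
The algorithm has an integer parameter $K\ge3$ and predicts in $\Omega$. Put
\[
\omega=K^{-2},\qquad \mu_t=\gamma_t-u,\qquad \eps_t=y_t-\gamma_t .
\]
A \emph{regressor} is a pair $(s,c)$ with $s\in\{1,e,\dots,e^K\}$ and $c\in\{1,\omega\}$. It runs the ridge regression of Lemma~\ref{lem:ridge} with $b=1$, $W_0=0$ and
\[
\psi_t=(\sqrt s\,x_t,\ c\mu_t)\in\R^{n+d}.
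\]
Write $\hat z_t=W_{t-1}\psi_t\in H$ and $f_t=\hat z_t-\mu_t$. Given the past and $x_t$, both $h_t$ and $f_t$ are continuous functions of $\gamma_t$, which is still to be chosen. The regressor is compared with the learner through the matrix
\[
G_t=\sum_{r\le t}\bigl[\eps_r\eps_r'-(1-h_r)(\eps_r-f_r)(\eps_r-f_r)'\bigr].
\]
Lemma~\ref{lem:ridge}, applied to the scalar outputs $w'z_r$, shows that for all $w\in H$ and $\beta\in\R^{n+d}$
\begin{equation}\label{eq:G}
\sum_{r\le t}\bigl[(w'\eps_r)^2-(w'z_r-\beta'\psi_r)^2\bigr]
=w'G_tw+|\beta|^2-|A_t^{1/2}(\beta-W_t'w)|^2 .
\end{equation}

A \emph{rate} is a number $\eta=1/(2d^2j)$ with $j\in\{1,\dots,K\}$. Fix an $\omega$-net of the unit sphere of $H$ with at most $(3/\omega)^m$ points. A \emph{test} consists of a regressor, a rate $\eta$ and a point $w$ of the net, so there are $K^{O(1)}$ tests. For each test let $q_t\in\R^d$ have the coordinates $(w'(e_i-\gamma_t))^2$, and put
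\[
\chi_t=h_tq_t+2(1-h_t)(w'f_t)w,\qquad U_t=h_t^2+(1-h_t)(w'f_t)^2 .
\]
The algorithm keeps the following sum from growing:
\[
Z_t=\sum_{\text{tests}}\exp\Bigl(\frac\eta2\sum_{r\le t}(\chi_r'\eps_r-\eta U_r)\Bigr).
\]
We call it DRR (Defensive Ridge Regression).

\begin{algorithm}[ht]
\caption{DRR$(K)$}
\begin{algorithmic}
\FOR{$t=1,2,\dots$}
\STATE Receive $x_t$.
\STATE Predict any $\gamma_t\in\Omega$ for which $Z_t\le Z_{t-1}$ whenever $y_t\in\{e_1,\dots,e_d\}$.
\STATE Receive $y_t$ and update all regressors and tests.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma is the usual fixed-point argument of defensive forecasting \citep{VTS,CKZV}.

\begin{lemma}\label{lem:fixed}
The required $\gamma_t$ exists, and it ensures $Z_t\le Z_{t-1}$ for every $y_t\in\Omega$.
\end{lemma}
\begin{proof}
Let $\phi_i(\gamma)$ be the value of $Z_t$ when $\gamma_t=\gamma$ and $y_t=e_i$. The coordinates of $q_t$ lie in $[0,2]$, so those of $\chi_t$ lie in an interval of length $2h_t+2\sqrt2(1-h_t)|w'f_t|\le4\sqrt{U_t}$. Hoeffding's lemma gives
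\[
\sum_i\gamma^i\exp\bigl(\tfrac\eta2\chi_t'(e_i-\gamma)\bigr)\le\exp(\eta^2U_t/2),
\]
where $\gamma^i$ are the coordinates of $\gamma$. Therefore $\phi(\gamma)'\gamma\le Z_{t-1}$ for every $\gamma\in\Omega$.

The map sending $\gamma$ to the projection of $\gamma+\phi(\gamma)$ onto $\Omega$ is continuous, so by Brouwer's theorem it has a fixed point. At that point $\phi(\gamma)'(e_i-\gamma)\le0$, and hence $\phi_i(\gamma)\le Z_{t-1}$, for all $i$. The last claim holds because $Z_t$ is convex in $y_t$.
\end{proof}

\begin{lemma}\label{lem:master}
Let $\|x_r\|_\infty\le1$ for all $r$, and let $t\le e^K$. For every regressor, every rate $\eta$ and every unit vector $w\in H$,
\[
w'G_tw\le\sum_{r\le t}\bigl[h_r\,w'\Sigma(\gamma_r)w+\eta h_r^2-(1-\eta)(1-h_r)(w'f_r)^2\bigr]+O\Bigl(\frac{\ln K}{\eta}\Bigr).
\]
In particular, $w'G_tw\le O(K)$.
\end{lemma}
\begin{proof}
We have $\sum_{r\le t}h_r\le\ln\det A_t=O(K)$, so the second claim follows from the first with $\eta=1/(2d^2)$. The first claim bounds the largest eigenvalue $\lambda$ on $H$ of
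\[
J=G_t-\sum_{r\le t}\bigl[h_r\Sigma(\gamma_r)+\eta h_r^2I-(1-\eta)(1-h_r)f_rf_r'\bigr].
\]
Let $w$ belong to the net. By convexity, $(w'\eps_r)^2\le q_r'y_r=w'\Sigma(\gamma_r)w+q_r'\eps_r$. Substituting this into
\[
w'G_tw=\sum_{r\le t}\bigl[h_r(w'\eps_r)^2+2(1-h_r)(w'f_r)(w'\eps_r)-(1-h_r)(w'f_r)^2\bigr]
\]
and using $Z_t\le Z_0=K^{O(1)}$, we get
\[
w'Jw\le\sum_{r\le t}(\chi_r'\eps_r-\eta U_r)\le\frac2\eta\ln Z_0=O(\eta^{-1}\ln K).
\]

For an arbitrary unit $w\in H$, the choice $\beta=(0,w/c)$ makes the left-hand side of \eqref{eq:G} vanish, so $w'G_tw\ge-\omega^{-2}$. Thus all eigenvalues of $J$ on $H$ are at least $-O(\omega^{-2})$. Suppose $\lambda\ge0$, let $w_*$ be a corresponding unit eigenvector, and take $w$ in the net with $|w-w_*|\le\omega$. Then $(w'w_*)^2\ge1-\omega^2$, and so $w'Jw\ge(1-\omega^2)\lambda-O(1)$. This gives $\lambda=O(\eta^{-1}\ln K)$.
\end{proof}

An exact fixed point is not needed. The vector $\xi=A_{t-1}^{-1/2}\psi_t$ is $1$-Lipschitz in $\gamma_t$, and
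\[
1-h_t=\frac1{1+|\xi|^2},\qquad \sqrt{1-h_t}\,\hat z_t=W_{t-1}A_{t-1}^{1/2}\frac{\xi}{\sqrt{1+|\xi|^2}} .
\]
Lemma~\ref{lem:ridge} with $W=0$ gives $\|W_{t-1}A_{t-1}^{1/2}\|_F^2\le t$, so $\ln Z_t$ is $O(t)$-Lipschitz in $\gamma_t$. A search over a grid of mesh $t^{-3}$ therefore achieves $Z_t\le e^{O(t^{-2})}Z_{t-1}$. Then $Z_t=K^{O(1)}$, which suffices for Lemma~\ref{lem:master}. For fixed $d$, a step takes a number of operations polynomial in $t$, $n$ and $K$.

\section{Theoretical bounds}\label{sec:upper}
In Sections \ref{ssec:prelim}--\ref{ssec:sharp} the learner follows DRR$(K)$, and we assume
\begin{equation}\label{eq:assume}
\|x_t\|_\infty\le1\ \text{ for all }t,\qquad T\le e^K,\qquad 1+\|\Theta\|^2\le e^K .
\end{equation}
Our bounds on $R=L_T-L_T(\Theta)$ are nonnegative, so we may and do assume $R\ge0$.

\subsection{Experts with small loss}\label{ssec:prelim}
An expert that does as well as the learner must stay close to the learner's predictions. Put $\delta_t=\Theta x_t-\mu_t$, so that $z_t-\Theta x_t=\eps_t-\delta_t$.

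\begin{lemma}\label{lem:close}
We have $D:=\sum_{t\le T}|\delta_t|^2=O(K)$. If $w\in H$ is a unit vector and $|\Theta'w|^2\le es$, then the regressor $(s,\omega)$ satisfies $|W_t'w|=O(\sqrt K)$ for all $t\le T$.
\end{lemma}
\begin{proof}
Let $|\theta|\le1$. Apply \eqref{eq:G} to the regressor $(e^K,1)$ with $\beta=(\theta e^{-K/2}\Theta'w,(1-\theta)w)$. Then $\beta'\psi_r=w'(\mu_r+\theta\delta_r)$ and $|\beta|^2\le5$. By Lemma~\ref{lem:master}, for all unit $w\in H$ and $t\le T$,
\begin{equation}\label{eq:theta}
\sum_{r\le t}\bigl[2\theta(w'\eps_r)(w'\delta_r)-\theta^2(w'\delta_r)^2\bigr]\le O(K).
\end{equation}
Take $\theta=1/2$, $t=T$, and sum over an orthonormal basis of $H$. Since $R=2\sum_t\eps_t'\delta_t-D$, we obtain $R/2+D/4\le O(K)$. Hence $D=O(K)$.

With $\theta=-1$, inequality \eqref{eq:theta} now gives
\[
\sum_{r\le t}\bigl[(w'(\eps_r-\delta_r))^2-(w'\eps_r)^2\bigr]\le O(K)+2D=O(K).
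\]
Apply \eqref{eq:G} to the regressor $(s,\omega)$ with $\beta=(\Theta'w/\sqrt s,0)$. As $A_t\succeq I$ and $|\beta|^2\le e$, it yields $|\beta-W_t'w|^2\le O(K)$.
\end{proof}

Let $w_1,\dots,w_m$ be an orthonormal basis of $H$ consisting of eigenvectors of $\Theta\Theta'$, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_m^2$. Put $\sigma_d=0$. For $i=1,\dots,d$ let $s_i$ be the largest integer power of $e$ not exceeding $1+\sigma_i^2$. A superscript $i$ will refer to the regressor $(s_i,\omega)$. For each \emph{level} $k=1,\dots,m$ put
\begin{gather*}
V_k=\operatorname{span}(w_1,\dots,w_k),\qquad g_k=\ln(s_k/s_{k+1}),\\
\pi_t^k=h_t^k-h_t^{k+1},\qquad \Delta_k(t)=\ln\det A_t^k-\ln\det A_t^{k+1}.
\end{gather*}
If $g_k>0$, then $s_k\ge e$, so $\sigma_k^2\ge s_k/2$ and $k\le n$. Increasing $s$ is equivalent to decreasing the ridge on the signal coordinates, which can only increase the leverage. Thus $\pi_t^k\ge0$. Since $\ell$ is convex and $\ell(0)=0$,
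\begin{equation}\label{eq:incr}
\pi_t^k\le\ell(\pi_t^k)\le\ell(h_t^k)-\ell(h_t^{k+1})=\Delta_k(t)-\Delta_k(t-1).
\end{equation}

\begin{lemma}\label{lem:det}
The following statements hold.
\begin{itemize}
\item[(a)] $\ln\det A_T^d\le n\ln T+O(1)$.
\item[(b)] $\Delta_k(T)\le ng_k$ and $\Delta_k(T)\le(n-k)g_k+O(\ln K)$.
\item[(c)] If $s_{k+1}|x_t|^2\ge\omega^2$, then $\Delta_k(t)\ge g_k-O(\ln K)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The vectors $\beta=(\omega\Theta'w,-w)$, $w\in\R^d$, form a $d$-dimensional space on which $\beta'\psi_t^d=\omega w'\delta_t$. By the min-max principle, $d$ eigenvalues of $A_T^d$ are at most $1+\omega^2D=O(1)$. The other $n$ are at most $1+(n+1)T$.

(b) Let $\mathbf X$ and $\mathbf M$ have rows $x_r'$ and $\mu_r'$, $r\le t$. Put $S=I+\omega^2\mathbf M\mathbf M'$ and $C_t=\mathbf X'S^{-1}\mathbf X$. Then $\det A_t^i=\det(S+s_i\mathbf X\mathbf X')=\det S\,\det(I+s_iC_t)$. In terms of the eigenvalues $\nu_j$ of $C_t$,
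\begin{equation}\label{eq:eig}
\Delta_k(t)=\sum_{j=1}^n\ln\frac{1+s_k\nu_j}{1+s_{k+1}\nu_j},
\end{equation}
and each term lies in $[0,g_k]$. Let $t=T$ and $g_k>0$. We have $\mathbf M'S^{-1}\mathbf M\preceq\omega^{-2}I$ and $|\mathbf X\Theta'w-\mathbf Mw|^2\le D|w|^2$. Hence, for $w\in V_k$,
\[
(\Theta'w)'C_T(\Theta'w)\le2(\omega^{-2}+D)|w|^2\le O(K^4)\,|\Theta'w|^2/s_k .
\]
The space $\Theta'V_k$ has dimension $k$, so $k$ of the terms in \eqref{eq:eig} are $O(\ln K)$.

(c) By the Cauchy--Schwarz inequality $S^{-1}\succeq e_te_t'/S_{tt}$, and $S_{tt}\le2$. So $C_t$ has an eigenvalue $\nu\ge|x_t|^2/2$. Its term in \eqref{eq:eig} is at least $g_k-\ln(1+1/(s_{k+1}\nu))\ge g_k-\ln(1+2K^4)$.
\end{proof}

Apply \eqref{eq:G} to the regressor $(s_i,\omega)$ with $w=w_i$ and $\beta=(\Theta'w_i/\sqrt{s_i},0)$, and sum over $i\le m$. Lemma~\ref{lem:master} gives, for every rate $\eta$,
\begin{multline}\label{eq:start}
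R\le\sum_{t\le T}\sum_{i\le m}\bigl[h_t^i\,w_i'\Sigma(\gamma_t)w_i+\eta(h_t^i)^2\\
-(1-\eta)(1-h_t^i)(w_i'f_t^i)^2\bigr]+O(\eta^{-1}\ln K).
\end{multline}
Summation by parts rewrites the first term as
\begin{equation}\label{eq:abel}
\sum_{i\le m}h_t^i\,w_i'\Sigma(\gamma_t)w_i=h_t^d\tr\Sigma(\gamma_t)+\sum_{k\le m}\pi_t^k\Var_{V_k}(\gamma_t).
\end{equation}

\subsection{A bound in terms of singular values}
\begin{theorem}\label{thm:spectral}
Under \eqref{eq:assume}, DRR$(K)$ satisfies
\[
L_T\le L_T(\Theta)+nv\ln T+\sum_{k=1}^{\min(n,d)-1}\frac{k(n-k)}{k+1}\ln\frac{1+\sigma_k^2}{1+\sigma_{k+1}^2}+O(\ln K).
\]
The sum is at most $\bar\kappa\ln(1+\|\Theta\|^2)$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:kappa}, $\Var_{V_k}\le k/(k+1)=\sum_{i\le k}1/(i(i+1))$. Hence \eqref{eq:abel} is at most $\sum_{i\le m}h_t^i/(i(i+1))$. Take $\eta=1/(2d^2)\le1/(2i(i+1))$ in \eqref{eq:start}, drop the negative terms, and use $h+h^2/2\le\ell(h)$. Up to $O(\ln K)$, this bounds $R$ by
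\[
\sum_{i\le m}\frac{\ln\det A_T^i}{i(i+1)}=v\ln\det A_T^d+\sum_{k\le m}\frac{k}{k+1}\Delta_k(T).
\]
Now apply Lemma~\ref{lem:det}(a,b). We have $g_k\le1+\ln\frac{1+\sigma_k^2}{1+\sigma_{k+1}^2}$, and $(n-k)g_k=0$ for $k\ge n$. The last claim follows by telescoping.
\end{proof}

\subsection{The optimal coefficient}\label{ssec:sharp}
To replace $\bar\kappa$ by $\kappa$ we use the negative terms in \eqref{eq:start}. While the signals are small, they compensate for the extra variance of a forecast that lies far from $u+V_k$.

\begin{theorem}\label{thm:sharp}
Under \eqref{eq:assume}, with $g=\ln(1+\|\Theta\|^2)$, DRR$(K)$ satisfies
\[
L_T\le L_T(\Theta)+nv\ln T+\kappa g+O\bigl(\ln K+\sqrt{g\ln K}\bigr).
\]
\end{theorem}
\begin{proof}
Take $\eta=1/\bigl(2d^2\lceil\sqrt{1+g/\ln K}\,\rceil\bigr)$, which is a rate because $g\le K$. Then $1/K=O(\eta)$, and $\eta g+\eta^{-1}\ln K$ is of the order of the stated remainder. Note that $\sum_kg_k=\ln s_1\le g$. By \eqref{eq:incr} and Lemma~\ref{lem:det}(b),
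\begin{equation}\label{eq:total}
\sum_{t,k}\pi_t^k\le\sum_{t,k}\ell(\pi_t^k)\le ng .
\end{equation}
Write $\tau_k=\tau(V_k)$ and $\tau_k^\circ=\tau^\circ(V_k)$.

\emph{The term with $\ln T$.} We have $(h_t^i)^2\le2(h_t^d)^2+2\sum_k\pi_t^k$ and $2m\eta\le v/2$. Thus $h_t^d\tr\Sigma(\gamma_t)+2m\eta(h_t^d)^2\le v\ell(h_t^d)$. From \eqref{eq:start}, \eqref{eq:abel}, \eqref{eq:total} and Lemma~\ref{lem:det}(a),
\begin{equation}\label{eq:step1}
R\le nv\ln T+\sum_{t\le T}\Bigl[\sum_{k\le m}\pi_t^k\Var_{V_k}(\gamma_t)-N_t\Bigr]+O(\eta g+\eta^{-1}\ln K),
\end{equation}
where $N_t=(1-\eta)\sum_{i\le m}(1-h_t^i)(w_i'f_t^i)^2\ge0$.

\emph{Small signals.} Let $t_k$ be the first $t\le T$ with $s_{k+1}|x_t|^2\ge\omega^2$, or $T+1$ if there is none. Call level $k$ \emph{early} at step $t$ if $t<t_k$. As $t_1\le\dots\le t_m$, the early levels, if there are any, form a set $\{j,\dots,m\}$. We claim that
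\begin{equation}\label{eq:early}
\sum_{k=j}^m\pi_t^k\Var_{V_k}(\gamma_t)-N_t\le\sum_{k=j}^m\bigl(\tau_k^\circ+O(\eta)\bigr)\ell(\pi_t^k).
\end{equation}

For $j<i\le m$ we have $h_t^i\le|\psi_t^i|^2\le s_{j+1}|x_t|^2+\omega^2\le2\omega^2$. Lemma~\ref{lem:close} then gives $|w_i'\hat z_t^i|=O(\omega\sqrt K)=O(\eta)$. Put
\[
\zeta=\sum_{j<i\le m}(w_i'\hat z_t^i)w_i,\qquad
p=\frac{\gamma_t-\zeta+d|\zeta|u}{1+d|\zeta|},\qquad
F=\sum_{j<i\le m}(w_i'f_t^i)^2 .
\]
Then $p\in\Omega$, $|p-\gamma_t|=O(\eta)$, and $N_t\ge(1-\eta)(1-2\omega^2)F$. Moreover, $p-u=(\mu_t-\zeta)/(1+d|\zeta|)$, and $w_i'(\mu_t-\zeta)=-w_i'f_t^i$ for $i>j$. Hence $|P_{V_k}^\perp(p-u)|^2\le F$ for $k\ge j$, and Definition~\ref{def:kappa} gives
\[
h\Var_{V_k}(p)\le\tau_k^\circ\,\ell(h)+F\qquad(k\ge j,\ 0\le h<1).
\]
For $k=j$ use this with $h=\pi_t^j$. For $k>j$ use it with $h=\pi_t^k/\omega\le2\omega<1/2$ and multiply by $\omega$, noting that $\omega\ell(\pi_t^k/\omega)\le(1+2\omega)\pi_t^k$. The sum of these inequalities gives
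\[
\sum_{k=j}^m\pi_t^k\Var_{V_k}(p)\le(1+2\omega)\sum_{k=j}^m\tau_k^\circ\,\ell(\pi_t^k)+(1+m\omega)F .
\]
Multiply by $(1-\eta)(1-2\omega^2)/(1+m\omega)=1-O(\eta)$, so that the last term becomes at most $N_t$. Since $\Var_{V_k}(p)=\Var_{V_k}(\gamma_t)+O(\eta)$, inequality \eqref{eq:early} follows.

\emph{Summation over the steps.} At levels that are not early we use $\Var_{V_k}\le\tau_k\le1$. By \eqref{eq:incr}, \eqref{eq:total} and \eqref{eq:early}, the sum over $t$ in \eqref{eq:step1} is at most $\sum_kB_k+O(\eta g)$, where
\[
B_k=\tau_k^\circ\,\Delta_k(t_k-1)+\tau_k\sum_{t=t_k}^T\pi_t^k\le\Delta_k(T).
\]
If $k\ge n$, then $B_k=O(\ln K)$ by Lemma~\ref{lem:det}(b). Let $k\le n-1$. If $t_k=T+1$, then $B_k\le\tau_k^\circ(n-k)g_k+O(\ln K)\le\kappa g_k+O(\ln K)$. Otherwise we bound the contribution of step $t_k$ by $1$ and use Lemma~\ref{lem:det}(b,c):
\begin{align*}
B_k&\le\tau_k^\circ\Delta_k(t_k)+1+\tau_k\bigl(\Delta_k(T)-\Delta_k(t_k)\bigr)\\
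&\le\bigl[(n-k)\tau_k-(\tau_k-\tau_k^\circ)\bigr]g_k+O(\ln K)\le\kappa g_k+O(\ln K).
\end{align*}
Summing over $k$ completes the proof.
\end{proof}

\subsection{Removing the parameters}
We use the Aggregating Algorithm in the following form. Given countably many strategies predicting in $\Omega$, with positive weights $\varpi_j$ summing to one, there is a strategy whose loss exceeds that of the $j$th by at most $\ln(1/\varpi_j)$, for all $j$ and $T$. This is the mixability of the Brier game with learning rate $1$ \citep[Theorem 1]{VZ}, extended to outcomes in the whole simplex by \citet[Lemma 3]{ZK}.

\begin{theorem}\label{thm:main}
For every $a>0$ there is a strategy, depending only on $n$, $d$ and $a$, with the following property. If $\|x_t\|_\infty\le X$ for all $t$ and $\rho=\max(1,X^2/a)$, then for every $T$ and every $\alpha\in\R^{n(d-1)}$
\[
L_T\le L_T(\alpha)+a|\alpha|^2+\frac{n(d-1)}{d}\ln T+\kappa\ln\rho+O(\EE).
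\]
The same bound holds with $\bar\kappa$ in place of $\kappa$ and $\ln\ln(16T\rho)$ in place of $\EE$. In addition, the regret never exceeds \eqref{eq:vaw} by more than $\ln2$.
\end{theorem}
\begin{proof}
Give weight $1/2$ to the projected VAW forecaster; this ensures the last claim. For integers $j\ge0$ and $K\ge3$, give weight $1/(2(j+1)(j+2)(K-1)(K-2))$ to DRR$(K)$ run on the signals $x_t/X_j$, where $X_j^2=ae^j$.

Put $\xi=\ln(1+eda|\alpha|^2)$ and $l=\ln(16T\rho)$, and choose $j=\lceil\ln\rho\rceil$ and $K=\lceil l+\xi\rceil$. On the rescaled signals the expert is $X_j\Theta$, and $g=\ln(1+\|X_j\Theta\|^2)\le\ln\rho+\xi$. Thus \eqref{eq:assume} holds, and aggregation costs $O(\ln K)$. From $\ln K\le\ln l+(1+\xi)/l$ and $\ln\rho\le l$ we get $\ln K=O(\ln l+\xi)$ and $\sqrt{g\ln K}=O(\EE+\xi)$. Apply Theorems \ref{thm:sharp} and \ref{thm:spectral}, and observe that $O(\xi)\le a|\alpha|^2+O(1)$.
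\end{proof}

\section{Lower bound}\label{sec:lower}
Take $X=1$ and $a=1/\rho\le1$. A \emph{scenario} of length $T$ chooses $x_t\in[-1,1]^n$ and $p_t\in\Omega$ as functions of the previous outcomes, and then draws a vertex $y_t$ with mean $p_t$. Its \emph{value} is
\[
\E\Bigl[\sum_{t\le T}\tr\Sigma(p_t)-\min_\Theta\bigl(L_T(\Theta)+\|\Theta\|_F^2/\rho\bigr)\Bigr].
\]
The conditional expected loss of any learner at step $t$ is at least $\tr\Sigma(p_t)$, and $|\alpha|\le\|\Theta\|_F$. So the value of every scenario is a lower bound on $\RR(T,\rho)$. We obtain the term $\kappa\ln\rho$ in a short first phase and the term $nv\ln T$ afterwards.

\begin{lemma}\label{lem:phase1}
Let $n\ge2$, let $l=\ln\rho$ exceed a sufficiently large constant, and let $1/l\le\eta\le1/2$. There is a scenario of length $T_1\le nl/\eta$ whose value is at least $\kappa l-O(\ln l+\eta l)$.
\end{lemma}
\begin{proof}
Choose $V$ of dimension $k\in\{1,\dots,n-1\}$ that attains $\kappa$ to within $\eta$. Write $P=P_V$, and let $p^*$ attain $\tau(V)$. The function
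\[
\Phi(h)=\max_{p\in\Omega}\bigl[h\Var_V(p)-|P^\perp(p-u)|^2\bigr]\in[0,h]
\]
is convex and vanishes at $0$. For $h\le\eta$ we therefore have
\[
\frac{\Phi(h)}{\ell(h)}\le\frac{\Phi(h)}h\le\frac{\Phi(\eta)}\eta\le\frac{\Phi(\eta)}{\ell(\eta)}+\eta .
\]
So there is $h^\circ\in[\eta,1)$ with $\Phi(h^\circ)/\ell(h^\circ)\ge\tau^\circ(V)-2\eta$. Let $p^\circ$ attain $\Phi(h^\circ)$. Put
\[
M=nl^2,\qquad b=32M/\rho,\qquad l'=\ln\frac1{bM^2}=l-O(\ln l)\in(0,l).
\]

The scenario consists of blocks $j=k+1,\dots,n$. Block $k+1$ uses $(h,p)=(h^\circ,p^\circ)$, and the later blocks use $(h,p)=(\eta,p^*)$. Each block has $\lfloor l'/\ell(h)\rfloor$ steps, on which $p_t=p$. Thus $T_1\le nl/\eta\le M$. At the $r$th step of block $j$, coordinate $j$ of the signal is $\sqrt{bh(1-h)^{-r}}\le1/M$. After the first block, coordinate $k+1$ equals $1$. All other coordinates beyond the first $k$ are zero.

To choose the first $k$ coordinates, run the ridge regression of $Pz_t$ on $x_t$ with parameter $b$ and $W_0=\sqrt\rho\sum_{i\le k}w_ie_i'$, where $w_1,\dots,w_k$ is an orthonormal basis of $V$. All $W_t$ have range in $V$. We choose these coordinates so that
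\begin{equation}\label{eq:null}
W_{t-1}x_t=P(p_t-u).
\end{equation}
To see that this is possible, suppose it has been done before step $t$. Lemma~\ref{lem:ridge} gives
\[
b\|W_{t-1}-W_0\|_F^2\le\sum_{r<t}|P(y_r-p_r)|^2\le2M,
\]
that is, $\|W_{t-1}-W_0\|_F\le\sqrt\rho/4$. The restriction of $W_{t-1}$ to the first $k$ coordinates is then a bijection onto $V$ with singular values at least $3\sqrt\rho/4$. The other coordinates contribute a vector of norm at most $\sqrt\rho/2$ to $W_{t-1}x_t$. So \eqref{eq:null} has a solution whose first $k$ coordinates have norm at most $(1+\sqrt\rho/2)/(3\sqrt\rho/4)$, which is at most $1$ for $\rho\ge16$.

At the $r$th step of block $j$ we have $(A_t)_{jj}=b(1-h)^{-r}$. By the Cauchy--Schwarz inequality, $h_t\ge(e_j'x_t)^2/(A_t)_{jj}=h$.

Consider the expert $\Theta=W_{T_1}+P^\perp(p^*-u)e_{k+1}'$, for which $\|\Theta\|_F^2/\rho=O(1)$. By Lemma~\ref{lem:ridge} and \eqref{eq:null}, the part of its loss along $V$ is at most $\sum_t(1-h_t)|P(y_t-p_t)|^2$. The conditional expectation of the orthogonal part at step $t$ is
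\[
\tr(P^\perp\Sigma(p_t))+\bigl|P^\perp(p_t-u)-(e_{k+1}'x_t)P^\perp(p^*-u)\bigr|^2 .
\]
The second term is $|P^\perp(p^\circ-u)|^2+O(1/M)$ in the first block and zero afterwards. Each step of the first block thus contributes at least $\Phi(h^\circ)-O(1/M)$ to the value, and each later step at least $\eta\tau(V)$. The value is at least
\[
l'\bigl(\tau^\circ(V)-2\eta\bigr)+(n-k-1)\frac{l'\tau(V)}{1+\eta}-O(1)\ge\kappa l-O(\ln l+\eta l).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:phase2}
Any scenario of length $T_1$, where $0\le T_1\le T$, can be extended to length $T$ so that its value increases by at least $nv\ln\frac{T}{T_1+1}-O(1)$.
\end{lemma}
\begin{proof}
Steps with $x_t=0$ and $p_t=u$ do not change the value, and we use them for padding. We may therefore assume $T\ge2T_1+4n$, so that $N=\lfloor(T-T_1)/n\rfloor\ge T/(4n)$.

Condition on the first $T_1$ steps. Apply Lemma~\ref{lem:ridge} to them with $\psi_t=x_t$, $b=1/\rho$, $W_0=0$, and let $W$ and $A$ be the final matrices. Put $x^{(i)}=A^{1/2}e_i$. The penalised loss of $\Theta$ so far equals its minimum plus $\sum_{i\le n}|\Theta x^{(i)}-Wx^{(i)}|^2$. Both $|x^{(i)}|$ and $|Wx^{(i)}|$ are at most $Q_0=\sqrt{T_1+1}$; for the second bound take $\Theta=0$. We append $n$ blocks of $N$ steps, with signals proportional to $x^{(i)}$ in block $i$. The vectors $\Theta x^{(i)}\in H$ can be chosen independently, so the minimisation splits into $n$ ridge regressions with a scalar signal, parameter $1$ and initial point $Wx^{(i)}$.

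Fix a block. Let its signals be $c_rx^{(i)}$, and let $\vartheta_0=Wx^{(i)},\vartheta_1,\dots$ be its ridge estimates. We choose
\[
Q_r=\max(Q_{r-1},|\vartheta_r|),\qquad \beta_r=\frac r{dN},\qquad c_r=\frac{\beta_r}{Q_{r-1}},\qquad p_r=u+c_r\vartheta_{r-1}.
\]
Then $|c_rx^{(i)}|\le1$ and $|p_r-u|\le\beta_r\le1/d$, so the signals are admissible and $p_r\in\Omega$. The leverage is $h_r=c_r^2/B_r$, where $B_r=1+\sum_{j\le r}c_j^2$. Since $Q_r\ge1$ and $Q_r$ is nondecreasing,
\[
h_r\le\beta_r^2\le\frac14,\qquad h_r\le\frac{\beta_r^2}{\sum_{j\le r}\beta_j^2}\le\frac3r .
\]
By Lemma~\ref{lem:ridge}, step $r$ increases the minimal penalised loss by $(1-h_r)|y_r-p_r|^2$. Its conditional contribution to the value is
\[
h_r\tr\Sigma(p_r)\ge h_r(v-\beta_r^2)\ge v\ell(h_r)-h_r^2-h_r\beta_r^2\ge v\ell(h_r)-6\beta_r^2/r .
\]
So the block contributes at least $v\,\E\ln B_N-6/d^2$.

The process $\vartheta_r$ is a martingale with increments $c_r(y_r-p_r)/B_r$. Hence
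\[
\E|\vartheta_N-\vartheta_0|^2\le\E\sum_r\frac{c_r^2}{B_r^2}\le\E\sum_r\Bigl(\frac1{B_{r-1}}-\frac1{B_r}\Bigr)\le1,
\]
and Doob's inequality gives $\E Q_N\le Q_0+2\le3Q_0$. Finally $B_N\ge N/(3d^2Q_N^2)$, and by Jensen's inequality $\E\ln B_N\ge\ln\bigl(N/(27d^2Q_0^2)\bigr)$. Summing over the blocks proves the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $T\ge1$ and $\rho\ge1$,
\[
\RR(T,\rho)\ge\frac{n(d-1)}{d}\ln T+\kappa\ln\rho-O\Bigl(\ln\ln(16\rho)+\frac{\ln^2\rho}{T}\Bigr).
\]
\end{theorem}
\begin{proof}
Let $l=\ln\rho$. Lemma~\ref{lem:phase2} with $T_1=0$ gives $\RR\ge nv\ln T-O(1)$. This suffices if $n=1$ (then $\kappa=0$), if $l$ is below a constant, or if $nl/T>1/2$. Otherwise apply Lemma~\ref{lem:phase1} with $\eta=\max(1/l,nl/T)$, so that $T_1\le\min(T,nl^2)$ and $\eta l\le1+nl^2/T$. Then apply Lemma~\ref{lem:phase2}.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:lower} and Proposition~\ref{prop:kappa} give the result stated in the introduction.

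\begin{corollary}\label{cor:minimax}
For $\rho\ge1$ and $T\ge\ln^2\rho$, the minimax regret $\RR(T,\rho)$ is given by \eqref{eq:main}. If also $n\ge d^2-d-1$, then
\[
\RR(T,\rho)=\frac{d-1}{d}\bigl(n\ln T+(n-d+1)\ln\rho\bigr)+O(\ln\ln(16T\rho)).
\]
For all $n$, $d$ and each fixed $\rho\ge1$, the difference $\RR(T,\rho)-nv\ln T$ is bounded in $T$.
\end{corollary}

\section{Discussion}\label{sec:disc}
We have identified the optimal coefficients of $\ln T$ and $\ln\rho$ in the Brier game with linear experts. \citet{ZK} mention without proof a lower bound of order $\frac{d-1}{d}\ln T$. Theorem~\ref{thm:lower} confirms it, with the factor $n$ and, for fixed $\rho$, a bounded remainder. The game without signals was solved exactly by \citet{KMB}.

For $d=2$ the game is scalar regression. With outcomes in $[-1,1]$ the square loss is twice the Brier loss, and Corollary~\ref{cor:minimax} gives the minimax regret
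\[
n\ln T+(n-1)\ln\rho+O(\ln\ln(16T\rho)),
\]
compared with $n\ln T+n\ln\rho+O(1)$ in the VAW bound. The coefficient $n-1$ quantifies the dichotomy of \citet{CQRZ}. Their lower bound also rests on signals adapted to past random outcomes, and Lemma~\ref{lem:phase1} is a multi-class, scale-controlled use of that idea. \citet{Kot} found a similar obstruction in dimension two for linear losses. In the scalar case Lemma~\ref{lem:phase2} removes the term $\ln\ln T$ from the lower bound $n(\ln T-\ln\ln T)-O(1)$ of \citet{GGHS}, although theirs holds even when the signals are known in advance. Separate coefficients for the horizon and for the norm of the expert were found by \citet{DJS} in a different problem, with logarithmic loss and random signals known in advance.

Using the forecast itself as a feature is an idea from defensive forecasting; \citet{Vovk06} applies it to regression and obtains regret of order $\sqrt T$. Here it makes $G_t$ bounded below by $-K^{O(1)}I$. This is why a coarse net of directions suffices, and why the coefficient of $\ln T$ stays optimal.

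Several questions remain. We have not optimised the dependence of the remainders on $n$ and $d$, and the running time of DRR is exponential in $d$, so the closed-form algorithms remain the practical ones. For $1<n<d^2-d-1$ we do not know a closed form for $\kappa$, although Proposition~\ref{prop:kappa} locates it to within $1$. Our bounds do not determine the regret when $\ln\rho$ is of order $T$ or larger. In particular, they do not imply the scale-free bound of \citet{CQRZ} for $n=1$.

\end{document}
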